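# AN ELEMENTARY PROOF THAT THE FOKKER-PLANCK FLOW MAP NEED NOT BE OPTIMAL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In [Lavenant and Santambrogio. The flow map of the Fokker-Planck equation does not provide optimal transport. *Applied Mathematics Letters*, 2022] the Fokker-Planck equation is run from a small, smooth, compactly supported perturbation of the planar standard Gaussian, and its flow map is shown not to be optimal for some starting time. We give a shorter proof, which needs neither Brenier's theorem nor an expansion in the size of the perturbation. For an explicit perturbation, if the flow map started at time $0$ is optimal, then the one started slightly later is improved by rotating a small disc. A separate argument gives a perturbation in the same class for which optimality fails at every starting time.

Let $\gamma$ be the standard Gaussian measure on $\mathbb{R}^d$. We use the same letter for a measure and its density. Given a smooth positive probability density $\mu_0$, let $(\mu_t)_{t\ge0}$ solve the Fokker-Planck equation $\partial_t\mu=\Delta\mu+\nabla\cdot(x\mu)$, that is,

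$$\partial_t\mu_t+\nabla\cdot(\mu_tv_t)=0,\qquad v_t(x)=-x-\nabla\log\mu_t(x). \tag{1}$$

The flow of $v$ is defined by

$$\partial_tS_t=v_t\circ S_t,\qquad S_0=\mathrm{Id}. \tag{2}$$

For the data considered below, $S_t$ has a limit $S_\infty$ as $t\to\infty$, and this limit pushes $\mu_0$ forward to $\gamma$, which we write $S_\infty\#\mu_0=\gamma$. Khrulkov and Oseledets [3], motivated by diffusion models, proposed the following.

**Conjecture 1.** *The map $S_\infty$ is optimal: it minimizes the cost $\int|F(x)-x|^2\,\mathrm d\mu_0(x)$ among Borel maps $F$ with $F\#\mu_0=\gamma$.*

Lavenant and Santambrogio disproved it in [6, Proposition 2]. This note gives a simpler proof of their result.

**Comparison with previous counterexamples.** The map $S_\infty$ was studied by Kim and Milman [4], who expected it not to be optimal in general. Tanana [9] confirmed this for an anisotropic Gaussian equilibrium, and [6] settled the isotropic case. More recently, Pierret, Hertrich, Hurault and Delon [7] gave a geometric counterexample in the language of flow matching. It concerns four atoms and narrow Gaussian mixtures around them, so it does not cover the log-concave, nearly Gaussian measures of [6].

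We keep from [9, 6] the idea of varying the starting time, and from [6] the form of the initial measure. The proof in [6] then uses Brenier's theorem, the optimality of inverse maps and the equation for $DS_t$ to reach a commutation condition between two Hessians, which is refuted by an expansion in a small parameter. We replace the first three tools by one explicit competitor. We replace the commutation condition and the expansion by the exact computation of one number, which is possible because our potential has an affine Hessian determinant near the origin.

**Statement of the results.** From now on $d=2$. We take $\varphi\in C_c^\infty(\mathbb{R}^2)$ and $\varepsilon>0$ with $\varepsilon\sup\|D^2\varphi\|<1$, in operator norm, and set

$$u(x)=\frac{|x|^2}{2}+\varepsilon\varphi(x),\qquad T=(\nabla u)^{-1},\qquad \mu_0=T\#\gamma. \tag{3}$$

Since $D^2u$ is uniformly positive definite, $u$ is strictly convex and $\nabla u$ is a $C^\infty$ diffeomorphism. It equals the identity outside the support of $\varphi$.

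**Proposition 2.** *Suppose that $\varphi(x)=x_1x_2+x_1^3$ near the origin. Then, for every $\varepsilon$ as above, Conjecture 1 is false for one of the initial measures $\mu_t$, $t\ge0$. More precisely, it is false for $\mu_0$, or it is false for $\mu_t$ for all small $t>0$.*

This is the result of [6], with an explicit range for $\varepsilon$. As in [6], it does not say whether $\mu_0$ itself is a counterexample. The following complement removes that limitation for another choice of $\varphi$. It plays no role in the proof of Proposition 2.

**Proposition 3.** *There is $\varphi\in C_c^\infty(\mathbb{R}^2)$ such that, for all small $\varepsilon>0$, Conjecture 1 is false for every initial measure $\mu_t$, $t\ge0$.*

**Standard facts on the flow.** A change of variables gives

$$\mu_0=\gamma(\nabla u)\det D^2u, \tag{4}$$

so $f=\mu_0/\gamma$ is smooth, positive, and equal to $1$ outside a compact set. By Mehler's formula [1, Section 2.7.1],

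$$\mu_t=f_t\gamma,\qquad f_t(x)=\int f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,z\big)\,\mathrm d\gamma(z). \tag{5}$$

Hence $v_t=-\nabla f_t/f_t$ and $Dv_t$ are continuous on $[0,\infty)\times\mathbb{R}^2$ and bounded by $Ce^{-t}$. The flow is therefore globally defined and converges uniformly as $t\to\infty$. A solution of the continuity equation with bounded Lipschitz velocity is transported by the flow [8, Theorem 4.4], so $S_t\#\mu_0=\mu_t$ and, in the limit, $S_\infty\#\mu_0=\gamma$.

Let $F_t$ be the map obtained by following $v$ from time $t$ to $+\infty$. Then

$$F_t\circ S_t=S_\infty, \tag{6}$$

and Conjecture 1 for the initial measure $\mu_t$ says that $F_t$ is optimal from $\mu_t$ to $\gamma$.

**Two necessary conditions for optimality.** The first is the classical convexity argument for gradients of convex functions [5, 2].

**Lemma 4.** *In the setting (3), if $S_\infty$ is optimal then $S_\infty=\nabla u$.*

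*Proof.* Put $z=T(S_\infty(x))$, so that $\nabla u(z)=S_\infty(x)$. If $x$ has law $\mu_0$, so does $z$. Therefore

$$\int\big[u(x)-u(z)-\nabla u(z)\cdot(x-z)\big]\,\mathrm d\mu_0(x)=\int x\cdot(\nabla u-S_\infty)\,\mathrm d\mu_0=\frac{\operatorname{cost}(S_\infty)-\operatorname{cost}(\nabla u)}{2}\le0.$$

The first integrand is continuous, and by strict convexity it is positive unless $z=x$. Thus $z=x$ everywhere. □

The second is an instance of the variation behind polar factorization [2]: one composes with a map that preserves the measure. We write $y^\perp=(-y_2,y_1)$.

**Lemma 5.** *Let $F,G$ be continuous maps of $\mathbb{R}^2$ such that $F\circ G=\mathrm{Id}$ and $G\#\gamma$ has finite second moment. If $F$ is optimal from $G\#\gamma$ to $\gamma$, then $\int_By^\perp\cdot G(y)\,\mathrm d\gamma(y)=0$ for every disc $B$ centered at $0$.*

*Proof.* Let $R_\theta$ rotate $B$ by the angle $\theta$ and fix all other points. It preserves $\gamma$, so $R_\theta\circ F$ is a competitor. Its cost is $\int|R_\theta(y)-G(y)|^2\,\mathrm d\gamma(y)$, whose derivative at $\theta=0$ is $-2\int_By^\perp\cdot G\,\mathrm d\gamma$. □

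On a disc $B_r$ of small radius $r$, this integral measures the curl. Indeed, if a vector field $w$ is differentiable at $0$ and $\operatorname{curl}w=\partial_1w_2-\partial_2w_1$, then

$$\int_{B_r}y^\perp\cdot w\,\mathrm d\gamma=\big(\operatorname{curl}w(0)+o(1)\big)\int_{B_r}y_1^2\,\mathrm d\gamma\qquad\text{as }r\to0, \tag{7}$$

because $y_1$, $y_2$, $y_1y_2$ and $y_1^2-y_2^2$ have zero integral on $B_r$.

**The counterexample.** We prove Proposition 2. If $S_\infty$ is not optimal we are done, so by Lemma 4 we may assume that $S_\infty=\nabla u$. The map $G_t=S_t\circ T$ pushes $\gamma$ to $\mu_t$, and $F_t\circ G_t=\mathrm{Id}$ by (6). By Lemma 5, it is enough to find a centered disc $B$ for which

$$\tau(t)=\int_By^\perp\cdot S_t(T(y))\,\mathrm d\gamma(y)$$

is nonzero for all small $t>0$. This holds as soon as $\tau'(0)\neq0$. By (2),

$$\tau'(0)=\int_By^\perp\cdot w\,\mathrm d\gamma,\qquad w=v_0\circ T,$$

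so by (7) we only need $\operatorname{curl}w(0)\ne0$.

Near the origin,

$$D^2u=\begin{pmatrix}1+6\varepsilon x_1&\varepsilon\\ \varepsilon&1\end{pmatrix},\qquad \det D^2u=1-\varepsilon^2+6\varepsilon x_1.$$

By (1) and (4), $v_0=-x+D^2u\,\nabla u-\nabla\log\det D^2u$. Since $T(0)=0$, we get for $y$ near $0$

$$w(y)=-T(y)+D^2u(T(y))\,y-\frac{6\varepsilon}{1-\varepsilon^2+6\varepsilon T_1(y)}\begin{pmatrix}1\\0\end{pmatrix}.$$

At $0$, the first two terms have the symmetric Jacobians $-D^2u(0)^{-1}$ and $D^2u(0)$, so only the third contributes to the curl. As $\partial_2T_1(0)=-\varepsilon/(1-\varepsilon^2)$, we find

$$\operatorname{curl}w(0)=\frac{36\,\varepsilon^3}{(1-\varepsilon^2)^3}\neq0.$$

This completes the proof of Proposition 2. □

**A complement: failure at every time.** For Proposition 3 we follow the Jacobian of the flow, as in [4, 9]. The difficulty, pointed out in [4], is that this Jacobian could become symmetric again in the limit $t\to\infty$. A Sturm-type comparison excludes this in our example.

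**Lemma 6.** *Let $a\in C^1([0,\ell])$ with $a'>0$, and let $N$ solve*

$$N'=\begin{pmatrix}a&1\\1&-a\end{pmatrix}N,\qquad N(0)=\mathrm{Id}.$$

*Then $N_{12}>N_{21}$ on $(0,\ell]$.*

*Proof.* For $c>\max|a|$, the matrix $e^{c\sigma}N(\sigma)$ solves a linear system with positive coefficients. Hence all entries of $N$ are positive on $(0,\ell]$. Differentiating the equation gives $N''=(1+a^2)N+\operatorname{diag}(a',-a')N$. So $\delta=N_{12}-N_{21}$ satisfies

$$\delta''=(1+a^2)\delta+a'(N_{12}+N_{21}),\qquad\delta(0)=\delta'(0)=0.$$

The coefficient and the source are positive on $(0,\ell]$, and Picard iteration gives $\delta>0$ there. □

*Proof of Proposition 3.* For a smooth function $g$ with derivatives of polynomial growth, set

$$K_g(s)=\int D^2g(\sqrt s\,z)\,\mathrm d\gamma(z),\qquad s\in[0,1].$$

Gaussian integration by parts gives $K_g'=\frac12K_{\Delta g}$. We first find an even $\varphi$ such that, for all small $\varepsilon$, the matrix $K=K_f$ satisfies on $[0,1]$

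$$K_{12}<0\quad\text{and}\quad a'>0,\qquad\text{where }a=\frac{K_{11}-K_{22}}{2K_{12}}. \tag{8}$$

This condition is open in $C^1([0,1])$, and it is unchanged when $K$ is multiplied by a positive constant.

Let $L=\Delta-x\cdot\nabla$, and let $p=x_1x_2+x_1^4$ be the polynomial used in [6]. Then $Lp=12x_1^2-2x_1x_2-4x_1^4$, and

$$K_{Lp}(s)=\begin{pmatrix}24-48s&-2\\-2&0\end{pmatrix}$$

satisfies (8), with $a=12s-6$. Take $\varphi(x)=\chi(x/R)p(x)$, where $\chi\in C_c^\infty(\mathbb{R}^2)$ is even and equals $1$ on the unit disc. Each derivative of $L\varphi-Lp$ vanishes on $B_R$ and is bounded by a polynomial independent of $R\ge1$. Thus $K_{L\varphi}\to K_{Lp}$ in $C^1([0,1])$ as $R\to\infty$, and we fix $R$ such that $K_{L\varphi}$ satisfies (8). By (4),

$$f=\det(\mathrm{Id}+\varepsilon D^2\varphi)\exp\Big(-\varepsilon x\cdot\nabla\varphi-\frac{\varepsilon^2}2|\nabla\varphi|^2\Big),$$

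so $(f-1)/\varepsilon\to L\varphi$ uniformly, with all derivatives, as $\varepsilon\to0$. Therefore $K_f/\varepsilon\to K_{L\varphi}$ in $C^1([0,1])$, and $K=K_f$ satisfies (8) for all small $\varepsilon>0$.

Fix such an $\varepsilon$ and any $t_0\ge0$. Since $|Dv_t|\le Ce^{-t}$, Grönwall's lemma shows that the flow maps from time $t_0$ to time $t$ are uniformly bi-Lipschitz, and that their Jacobians converge uniformly as $t\to\infty$. Hence $F_{t_0}$ is a $C^1$ diffeomorphism. As $f$ is even, $v_t(0)=0$ and the flow fixes the origin. If $F_{t_0}$ were optimal, Lemma 5 and (7), applied to $G=F_{t_0}^{-1}$, would force $DF_{t_0}(0)$ to be symmetric.

We show that it is not. Use the time variable $s=1-e^{-2t}$, and put $s_0=1-e^{-2t_0}<1$ and $m(s)=\int f(\sqrt s\,z)\,\mathrm d\gamma(z)>0$. By (5) and evenness, $Dv_t(0)=-e^{-2t}K(s)/m(s)$. Thus $DF_{t_0}(0)=M(1)$, where $M(s_0)=\mathrm{Id}$ and

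$$\frac{\mathrm dM}{\mathrm ds}=-\frac{K}{2m}M=-\frac{\operatorname{tr}K}{4m}M+\frac{|K_{12}|}{2m}\begin{pmatrix}a&1\\1&-a\end{pmatrix}M.$$

The trace term only multiplies $M$ by a positive scalar function. After removing this factor and making the increasing change of time $\mathrm d\sigma=|K_{12}|\,\mathrm ds/(2m)$, we obtain the system of Lemma 6. We conclude that $M_{12}(1)>M_{21}(1)$, so $F_{t_0}$ is not optimal. □

**Concluding remarks.** The examples have the additional properties noted in [6]. By (5), every $\mu_t$ is smooth and lies between two positive multiples of $\gamma$. Moreover $f\to1$ in $C^2$ as $\varepsilon\to0$, so for small $\varepsilon$ we have $D^2\log\mu_t=-\mathrm{Id}+D^2\log f_t\le-\frac12\mathrm{Id}$ for all $t\geq 0$. In particular, all the $\mu_t$ are then log-concave.

## References

[1] Dominique Bakry, Ivan Gentil, and Michel Ledoux. *Analysis and geometry of Markov diffusion operators*. Springer, 2014.

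[2] Yann Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44(4):375–417, 1991.

[3] Valentin Khrulkov and Ivan Oseledets. Understanding DDPM latent codes through optimal transport. *arXiv preprint arXiv:2202.07477*, 2022.

[4] Young-Heon Kim and Emanuel Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Mathematische Annalen*, 354(3):827–862, 2012.

[5] Martin Knott and Cyril S. Smith. On the optimal mapping of distributions. *Journal of Optimization Theory and Applications*, 43(1):39–49, 1984.

[6] Hugo Lavenant and Filippo Santambrogio. The flow map of the Fokker-Planck equation does not provide optimal transport. *Applied Mathematics Letters*, 133:108225, 2022.

[7] Emile Pierret, Johannes Hertrich, Samuel Hurault, and Julie Delon. Tessellations of semi-discrete flow matching. *arXiv preprint arXiv:2605.07513*, 2026.

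[8] Filippo Santambrogio. *Optimal transport for applied mathematicians*. Birkhäuser, 2015.

[9] Anastasiya Tanana. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Communications in Contemporary Mathematics*, 23(6), 2021.
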